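# A Sharp Step-Size Threshold and the Oracle Complexity of (α, η)-D-Stationarity in Structured Nonsmooth DC Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study difference-of-convex (DC) programs in $\mathbb{R}^n$ whose objective is a convex function with $L$-Lipschitz gradient, plus a closed convex function, minus a supremum of $I\le\infty$ smooth convex functions. The proximal DC algorithms of Lu, Zhou and Sun compute $\epsilon$-approximate $(\alpha,\eta)$-D-stationary points for certain $\alpha<1/L$. We determine how far $\alpha$ can be raised. For fixed parameters, the threshold is $\alpha L=1+\epsilon/\eta$. Below it, a dimension-free number of proximal steps suffices. Above it, the problem is NP-hard and needs exponentially many gradient evaluations, even when the supremum is a large constant multiple of the Euclidean norm. We also count the necessary evaluations of the smooth term when all other computation is free. Up to factors polynomial in $n$, $\alpha L$ and $\Delta/\epsilon$, where $\Delta$ bounds the initial gap, the answer is the smaller of $I$ and the maximum size of a spherical code with an explicit angle. The upper bound is deterministic. The lower bound covers randomized algorithms and assumes that $\Delta/\epsilon$ and $\eta/\epsilon$ exceed a fixed polynomial in $n$ and $\alpha L$. For testing a given point, the assumption on $\eta$ is not needed. At $\alpha=3/L$ and for polynomially large $\eta/\epsilon$ and $\Delta/\epsilon$, the complexity with $I=\infty$ is the kissing number of $\mathbb{R}^n$, up to polynomial factors.

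**Keywords:** nonsmooth DC program, approximate D-stationary point, oracle complexity, spherical code, NP-hardness

**AMS subject classifications:** 90C26, 90C60, 52C17, 68Q17

## 1 Introduction

An algorithm for difference-of-convex (DC) minimization is judged largely by the kind of stationarity it can guarantee. This paper concerns the limits of one such guarantee for the problem

$$\min_{x\in\mathbb{R}^n}F(x):=f(x)-g(x),\qquad f:=f_s+f_n,\qquad g(x):=\max_{y\in\mathcal Y}\psi(x,y).\tag{1.1}$$

We work under the hypotheses of Lu, Zhou and Sun [15].

**Assumption 1.**

*(a) The function $f_n$ is proper, closed and convex.*

*(b) The function $f_s$ is convex on $\mathbb{R}^n$ and has an $L$-Lipschitz gradient.*

*(c) The index set $\mathcal Y\subset\mathbb{R}^m$ is compact. For some open convex $\Omega\supseteq\mathrm{dom}(f_n)$, the function $\psi$ is continuous on $\Omega\times\mathcal Y$, and convex and continuously differentiable in $x$.*

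*(d) $F^*:=\inf F$ is finite.*

The classical DC algorithm (DCA) linearizes $g$ and yields critical points. Pang et al. [17] obtained the stronger directional-stationary (D-stationary) points for finite $\mathcal Y$. Their enhanced DCA solves one convex subproblem for each index in

$$\mathcal A(x,\eta):=\{y\in\mathcal Y:\psi(x,y)\ge g(x)-\eta\}.$$

Lu et al. [15] observed that such methods achieve more. They call $\bar x\in\mathrm{dom}(f_n)$ an *$\epsilon$-approximate $(\alpha,\eta)$-D-stationary point* if

$$F(\bar x)\le f(x)-\psi(\bar x,y)-\langle\nabla_x\psi(\bar x,y),x-\bar x\rangle+\frac1{2\alpha}\|x-\bar x\|^2+\epsilon\quad\forall x\in\mathbb{R}^n,\ y\in\mathcal A(\bar x,\eta).\tag{1.2}$$

Global minimizers satisfy (1.2) for all parameters, and the condition becomes stronger as $\alpha$ or $\eta$ grows.

The proximal algorithms EPDCA$_1$ and EPDCA$_2$ of [15] serve all indices in $\mathcal A(x,\eta)$ with a single gradient of $f_s$. The second also allows infinite $\mathcal Y$. Its subproblem is tractable when $f_n=0$, $\psi$ is linear in $y$ and $\mathcal Y$ is an ellipsoid. Both methods reach $\alpha=1/(L+c)$ in the limit and $\alpha=1/(2L+c)$ in $O(\epsilon^{-2})$ iterations, where $c>0$ is a parameter. It is natural to ask whether a better algorithm could reach a substantially larger $\alpha$ at a comparable cost.

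We show that the limit is

$$\alpha L=1+\epsilon/\eta.$$

Below this value, a variant of EPDCA$_2$ attains (1.2) in a number of iterations independent of $n$. For fixed parameters above it, attaining (1.2) is NP-hard and requires exponentially many evaluations of $f_s$. This holds even if $f_n=0$, $\psi(x,y)=\langle x,y\rangle$ and $\mathcal Y$ is a Euclidean ball of large constant radius, so that the subproblems are easy. In particular, $1/L$ is the largest $\alpha$ that is tractable at every fixed accuracy.

We also determine the cost above the threshold. Let $M(n,\sigma)$ be the maximum number of unit vectors in $\mathbb{R}^n$ with pairwise inner products at most $\sigma$, and put

$$s:=\max\left\{0,\ \frac{\alpha L-\sqrt{1+(1+\alpha L)\epsilon/\eta}}{1+\alpha L}\right\}.\tag{1.3}$$

Suppose that $|\mathcal Y|\le I$, that $F(x^0)-F^*\le\Delta$, and that only evaluations of $(f_s,\nabla f_s)$ are counted. Up to factors polynomial in $n$, $\alpha L$ and $\Delta/\epsilon$, a deterministic algorithm attains (1.2) with

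$$\min\{I,M(n,s)\}$$

evaluations. No randomized algorithm does better once $\eta/\epsilon$ and $\Delta/\epsilon$ exceed a fixed polynomial in $n$ and $\alpha L$. For testing a given point, the lower bound holds for every $\eta>0$.

Recent methods reduce the number of subproblems in the enhanced DCA by perturbation [7], randomized selection [16] or scheduling [14], and [14] also treats general convex $g$. They aim at ordinary D-stationarity, not at (1.2) with a prescribed $\alpha$. The lower bound in [8] concerns DCA itself. The exponential lower bound of Kornowski et al. [12] concerns local decrease of a nonsmooth black-box function, whereas here every nonsmooth or nonconvex term is known to the algorithm. The value $1/L$ also occurs in the criticality threshold of Themelis et al. [20]. There $f_s$ is linearized, so beyond $1/L$ even a global minimizer may fail to be critical. Solutions of (1.2) always exist when $\epsilon>0$, and the obstruction is computational. Technically, the closest earlier work is on norm maximization, both in the oracle model [5] and over polytopes [3, 4]. To our knowledge, neither the threshold nor the relation of (1.2) to spherical codes has appeared in the literature.

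Section 2 sets up the oracle model and proves a lemma on spherical codes. Sections 3 and 4 contain the upper and lower bounds. Section 5 establishes the threshold, and Section 6 lists what remains open.

### 1.1 Notation

Norms are Euclidean, $\mathbb B(R)$ is the closed ball of radius $R$ about the origin, and $\Pi_P$ is the projection onto a closed convex set $P$. We write $z_+=\max\{z,0\}$ and use $C$ for absolute constants. Throughout, $n\ge2$, $\alpha,\eta,\epsilon>0$, $\Delta\ge\epsilon$, and

$$a:=\alpha L,\qquad\theta:=\epsilon/\eta,\qquad\nu:=n(1+a),\qquad t:=\sqrt{1+(1+a)\theta}.$$

Thus $s=(a-t)_+/(1+a)$, and $s>0$ exactly when $a>1+\theta$.

## 2 Preliminaries

In this section we specify what an algorithm may do and record the facts on $M(n,\sigma)$ that we need.

**Definition 1 (oracle model).** *An instance is a problem (1.1) satisfying Assumption 1 with $|\mathcal Y|\le I$, together with a point $x^0$ such that $F(x^0)-F^*\le\Delta$. If $I=\infty$, the set $\mathcal Y$ is unrestricted. An algorithm knows $f_n,\mathcal Y,\psi,x^0$ and all the parameters. It learns about $f_s$ only through oracle calls $x\mapsto(f_s(x),\nabla f_s(x))$ at points of its choice. We consider two tasks.*

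*(i) Search: return a point satisfying (1.2).*

*(ii) Testing: accept if $x^0$ is a global minimizer, and reject if $x^0$ violates (1.2). In the remaining cases either answer is allowed.*

*A randomized algorithm with budget $Q$ makes at most $Q$ calls and is correct with probability at least $2/3$ on every instance.*

Arbitrary subproblems built from $f_n$ and $\psi$, including nonconvex ones, are free in this model.

Rescaling $x$ reduces everything to $L=1$ and $\alpha=a$, which we assume in all proofs. Replacing $f_s$, $f_n$ and each $\psi(\cdot,y)$ according to $\phi\mapsto\lambda\phi(\cdot/\sqrt\lambda)$ then preserves $L$ and $\alpha$ and multiplies $\eta,\epsilon,\Delta$ by $\lambda$. Hence only the ratios of these three numbers matter.

Rankin [18] proved that $M(n,0)=2n$. For $0<\sigma<1$, the caps around the points of a maximal code cover the sphere, which gives the classical bound $M(n,\sigma)\ge(1-\sigma^2)^{-(n-1)/2}$. The number $M(n,1/2)$ is the kissing number [6]. The next lemma shows that a small change of $\sigma$ costs only a polynomial factor. It is a variant of the averaging argument over caps used in [10].

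**Lemma 1.** *If $0\le\sigma\le a/(1+a)$, then $M\big(n,\sigma+\frac1{8\nu}\big)\le45\sqrt\nu\,M(n,\sigma)$.*

*Proof.* Let $u_1,\dots,u_N$ be unit vectors with pairwise inner products at most $\sigma+1/(8\nu)$. For a uniformly random unit vector $e$, the variable $X=\langle u_i,e\rangle$ is symmetric, with $\mathbb EX^2=1/n$ and $\mathbb EX^4\le3/n^2$. The Paley–Zygmund inequality gives $\Pr(X\ge1/(2\sqrt n))\ge3/32$. We can therefore fix $e$ so that at least $3N/32$ of the vectors have the form

$$u_i=(\cos\beta_i)v_i+(\sin\beta_i)e,\qquad v_i\perp e,\quad\|v_i\|=1,\quad0<\beta_i<\frac\pi2,\quad\sin\beta_i\ge\frac1{2\sqrt n}.$$

Split $[0,\pi/2]$ into at most $(\pi+1)\sqrt\nu$ intervals of length at most $1/(2\sqrt\nu)$. If $\beta_i,\beta_j$ with $i\ne j$ lie in one interval and $\langle v_i,v_j\rangle>\sigma$, then

$$\langle u_i,u_j\rangle>\sigma\cos(\beta_i-\beta_j)+(1-\sigma)\sin\beta_i\sin\beta_j\ge\sigma-\frac1{8\nu}+\frac1{4\nu},$$

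a contradiction. Each interval thus accounts for at most $M(n,\sigma)$ vectors. The claim follows because $32(\pi+1)/3<45$. □

## 3 An enhanced DCA with screening for DC problem with possibly infinite supremum

In this section we prove the upper bound. The idea is that a subproblem which fails to decrease $F$ still produces an affine minorant of $f_s$, and this minorant may rule out many other subproblems.

If $\theta>a$, we increase $\eta$ to $\epsilon/a$. This strengthens (1.2) and leaves $s=0$. We may therefore assume $\theta\le a$. Set

$$R:=\sqrt{2a\Delta},\qquad\delta:=\frac{\epsilon}{20\nu^3}.$$

Fix $\bar x$ with $F(\bar x)\le F(x^0)$. For $y\in\mathcal A(\bar x,\eta)$ define

$$h(d):=f_s(\bar x+d)-f_s(\bar x)-\langle\nabla f_s(\bar x),d\rangle,$$

$$r_y(d):=f_n(\bar x+d)-f_n(\bar x)+\langle\nabla f_s(\bar x)-\nabla_x\psi(\bar x,y),d\rangle+g(\bar x)-\psi(\bar x,y).$$

The functions $r_y$ are known after one oracle call, and $r_y(0)\le\eta$. Convexity of $\psi(\cdot,y)$ gives

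$$h(d)+r_y(d)\ge F(\bar x+d)-F(\bar x)\ge-\Delta.\tag{3.1}$$

The point $\bar x$ violates (1.2) exactly when, for some $d$ and $y$,

$$h(d)+r_y(d)+\frac{\|d\|^2}{2a}<-\epsilon.\tag{3.2}$$

By (3.1), any such $d$ lies in $\mathbb B(R)$. From now on we set $r_y=+\infty$ outside $\mathbb B(R)$.

### 3.1 Certificates for the subproblems

Call $(w,\gamma)\in\mathbb B(R)\times\mathbb{R}$ a *certificate for $y$* if

$$\tfrac12\|w\|^2\le\gamma\qquad\text{and}\qquad r_y(d)+\langle w,d\rangle-\gamma\ge-2\delta\quad\forall d.\tag{3.3}$$

This property does not involve $h$. The certificate is *valid* if, in addition, $\langle w,\cdot\rangle-\gamma\le h$ on $\mathbb{R}^n$.

**Lemma 2.** *Given $y$, at most $K:=\lceil R^2/(2\delta)\rceil$ oracle calls produce either a point $x$ with $F(x)\le F(\bar x)-\delta$ or a valid certificate for $y$.*

*Proof.* We use the standard analysis of the proximal gradient method. Let $d^0=0$, let $\ell_k$ be the affine tangent of $h$ at $d^k$, and let $d^{k+1}$ minimize $\ell_k+r_y+\frac12\|\cdot-d^k\|^2$. This function is 1-strongly convex and majorizes $h+r_y$. Hence, for all $d$,

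$$(h+r_y)(d^{k+1})\le\ell_k(d)+r_y(d)+\tfrac12\|d-d^k\|^2-\tfrac12\|d-d^{k+1}\|^2.$$

If the left side is at most $-\delta$ for some $k<K$, take $x=\bar x+d^{k+1}$ and use (3.1). Otherwise write $K^{-1}\sum_{k<K}\ell_k=\langle w,\cdot\rangle-\gamma$. Averaging the inequalities gives the second condition in (3.3). Since $\|\nabla h(d^k)\|\le\|d^k\|\le R$, we have $\|w\|\le R$. Finally, $\langle w,d\rangle-\gamma\le h(d)\le\|d\|^2/2$, and $d=w$ gives the first condition. □

Let $G\subset\mathbb B(2R)$ be a $\delta/(20R)$-net of $\mathbb B(2R)$ with $|G|\le(1+80R^2/\delta)^n$. Define

$$\Phi(c,y):=\min_d\Big\{\tfrac12\|d-c\|^2+r_y(d)+\frac{\|d\|^2}{2a}\Big\}.$$

By (3.1), this is bounded below uniformly in $y$. For each $c\in G$ choose $y(c)\in\mathcal A(\bar x,\eta)$ minimizing $\Phi(c,\cdot)$ to within $\delta/2$, and put $\Phi(c):=\Phi(c,y(c))$. We say that $(w,\gamma)$ *refutes* $c$ if

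$$\langle w,c\rangle+\tfrac12\|w\|^2-\gamma+\Phi(c)\ge-\epsilon+\delta.\tag{3.4}$$

**Lemma 3.** *If $\bar x$ violates (1.2), then some $c\in G$ is refuted by no valid certificate, for any index.*

*Proof.* Take $d,y$ as in (3.2) and put $c^*=d-\nabla h(d)\in\mathbb B(2R)$. The descent lemma says that $h-\frac12\|\cdot-c^*\|^2$ is maximized at $d$. With

$$b(c):=\max_{z\in\mathbb B(3R)}\big\{h(z)-\tfrac12\|z-c\|^2\big\},$$

we therefore have $b(c^*)+\Phi(c^*,y)<-\epsilon$. Both $b$ and $\Phi(\cdot,y)$ are $5R$-Lipschitz on $\mathbb B(2R)$. A point $c\in G$ nearest to $c^*$ thus satisfies $b(c)+\Phi(c)<-\epsilon+\delta$. For a valid certificate, $c+w\in\mathbb B(3R)$ and

$$\langle w,c\rangle+\tfrac12\|w\|^2-\gamma\le h(c+w)-\tfrac12\|w\|^2\le b(c).$$

Hence (3.4) fails. □

The next lemma is where spherical codes and the value (1.3) enter. Put

$$B:=45\sqrt\nu\Big(1+\frac{(3+a)R}{4\sqrt\delta}\Big)M(n,s).$$

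**Lemma 4.** *Let $c_1,\dots,c_N\in G$, and let $(w_i,\gamma_i)$ be a certificate for $y(c_i)$, valid or not. Then:*

*(i) $(w_i,\gamma_i)$ refutes $c_i$.*

*(ii) If $(w_i,\gamma_i)$ does not refute $c_j$ for any $i\ne j$, then $N\le B$.*

*Proof.* For any $c,w$, completing the square gives

$$\min_d\Big\{\tfrac12\|d-c\|^2-\langle w,d\rangle+\frac{\|d\|^2}{2a}\Big\}=\frac{\|c+w\|^2}{2(1+a)}-\langle c,w\rangle-\tfrac12\|w\|^2.$$

Together with (3.3), this yields

$$\Phi(c_i)\ge\frac{\|c_i+w_i\|^2}{2(1+a)}-\langle c_i,w_i\rangle-\tfrac12\|w_i\|^2+\gamma_i-2\delta.\tag{3.5}$$

Statement (i) follows because $\epsilon\ge3\delta$.

For (ii), fix $i\ne j$. Add the two failed instances of (3.4) and apply (3.5) to obtain

$$\langle c_i-c_j,w_i-w_j\rangle>\sum_{k\in\{i,j\}}\Big(\frac{\|c_k+w_k\|^2}{2(1+a)}+\epsilon-3\delta\Big).\tag{3.6}$$

We now use that the indices belong to $\mathcal A(\bar x,\eta)$. Taking $d=0$ in (3.3) shows that $\|w_k\|^2/2\le\eta+2\delta$. Let $\theta_1:=(\theta-\frac1{4\nu})_+$. Since $\theta_1\le a\le\nu$ and $\eta\ge\epsilon/\nu$,

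$$\epsilon-\frac{\theta_1}2\|w_k\|^2\ge\min\Big\{\epsilon,\frac\eta{4\nu}\Big\}-2\nu\delta\ge3\nu\delta\ge6\delta.\tag{3.7}$$

Put $t_1:=\sqrt{1+(1+a)\theta_1}\in[1,1+a]$ and $m_k:=c_k+t_1w_k$. We have the identity

$$\|c_k+w_k\|^2+(t_1^2-1)\|w_k\|^2=\frac{t_1+1}{2t_1}\|m_k\|^2+\frac{t_1-1}{2t_1}\|c_k-t_1w_k\|^2$$

and the inequality $4t_1\langle c_i-c_j,w_i-w_j\rangle\le\|m_i-m_j\|^2$. Combining these with (3.6) and (3.7), we get

$$\|m_i-m_j\|^2>\frac{1+t_1}{1+a}\big(\|m_i\|^2+\|m_j\|^2\big)+24\delta.$$

Since $t-t_1\le(1+a)(\theta-\theta_1)/2$, we have $(a-t_1)/(1+a)\le s_1:=s+1/(8\nu)<1$. It follows that

$$2\langle m_i,m_j\rangle<2s_1\|m_i\|\|m_j\|+(\|m_i\|-\|m_j\|)^2-24\delta.$$

If the norms of $m_i$ and $m_j$ differ by at most $4\sqrt\delta$, both vectors are therefore nonzero, and the cosine of their angle is below $s_1$. A spherical shell of width $4\sqrt\delta$ thus contains at most $M(n,s_1)$ of the $m_k$. All of them lie in $\mathbb B((3+a)R)$, so Lemma 1 gives $N\le B$. □

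### 3.2 The algorithm and its oracle complexity

**Algorithm 1 (The enhanced DCA with screening).**

0. Set $\bar x\leftarrow x^0$.

1. Call the oracle at $\bar x$ and compute $y(c)$ and $\Phi(c)$ for all $c\in G$. Set $S\leftarrow G$.

2. If $S=\emptyset$, return $\bar x$. Otherwise define the *score* of $c\in S$ as the least number of points of $S$ refuted by a certificate for $y(c)$, or as $|S|$ if no certificate exists. Choose $c$ with the largest score.

3. Apply Lemma 2 to $y(c)$. If it produces a point $x$, set $\bar x\leftarrow x$ and go to Step 1. If it produces a certificate, delete from $S$ all points that it refutes and go to Step 2.

**End.**

**Remark 1.** *Step 2 is a greedy rule of the kind used in exact learning [9]. Algorithm 1 economizes on oracle calls only. Theorem 3 shows that its other operations cannot in general take polynomial time unless P = NP.*

**Theorem 1.** *On every instance in Definition 1:*

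*(i) Algorithm 1 returns a point satisfying (1.2) after at most $C\nu^{12}(\Delta/\epsilon)^3\min\{I,M(n,s)\}$ oracle calls.*

*(ii) Stopped at its first return or update of $\bar x$, it solves the testing task with at most $C\nu^9(\Delta/\epsilon)^2\min\{I,M(n,s)\}$ calls.*

*Proof.* A returned point satisfies (1.2) by Lemma 3. A global minimizer cannot be updated. For testing, we may therefore accept upon a return and reject upon an update.

We claim that the largest score in Step 2 is at least $|S|/(2B)$. Otherwise, choose for every $c\in S$ a certificate for $y(c)$ that refutes fewer than $|S|/(2B)$ points of $S$. By Lemma 4(i), one of these points is $c$. Join two distinct points if the certificate of either refutes the other. This graph has average degree $D<|S|/B-2$. By Turán's theorem it has an independent set of size at least $|S|/(D+1)>B$, contrary to Lemma 4(ii).

For fixed $\bar x$, Step 3 is therefore executed at most $2B\ln|G|+1$ times. It is also executed at most $I$ times, since a certificate for $y$ refutes every $c$ with $y(c)=y$. Write $T=\Delta/\epsilon$. Then

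$$K\le C\nu^4T,\qquad B\le C\nu^{7/2}T^{1/2}M(n,s),\qquad\ln|G|\le Cn\ln(2\nu T)\le C\nu^{3/2}T^{1/2}.$$

This proves (ii). There are at most $\Delta/\delta=20\nu^3T$ updates of $\bar x$, which proves (i). □

## 4 Lower bounds for DC problem with finite supremum

In this section we show that the factor $\min\{I,M(n,s)\}$ in Theorem 1 is necessary. We build a family of smooth convex functions, indexed by a spherical code, such that one oracle call can detect at most $n+1$ of them. The use of a pairwise condition for this purpose is in the spirit of the hiding sets of [11].

### 4.1 A family of smooth convex functions

Suppose that $s\ge1/(8\nu)$, so that $a>1$. Set

$$\sigma:=s-\frac1{8\nu},\qquad\kappa:=t+\frac1{8n},\qquad\mu:=\frac{\kappa^2-1}{2(1+a)}.$$

Then

$$1-\sigma=\frac{1+\kappa}{1+a},\qquad\mu\ge\frac\theta2+\frac t{8\nu}.\tag{4.1}$$

Let $u_1,\dots,u_N$ be unit vectors with pairwise inner products at most $\sigma$, and let $V:=\mathrm{conv}\{0,u_1,\dots,u_N\}$. For $1\le i\le N$ define

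$$\varphi_0(x):=\max_{v\in V}\big\{\langle v,x\rangle-\tfrac12\|v\|^2\big\},\qquad\varphi_i(x):=\max_{v\in V}\big\{\langle v,x\rangle-\tfrac12\|v\|^2-\kappa(\langle u_i,v\rangle-\sigma)_+\big\}.$$

Each of these is the conjugate of a 1-strongly convex function. It is therefore convex, and its gradient is 1-Lipschitz and equals the unique maximizer.

**Lemma 5.** *For $1\le i\le N$:*

*(i) $\varphi_i(0)=\varphi_0(0)=0$, $\ \varphi_0-\kappa\le\varphi_i\le\varphi_0$, and $\langle u_i,x\rangle-\frac12\le\varphi_0(x)\le\frac12\|x\|^2$.*

*(ii) For every $x$ there is a set $J(x)$ of at most $n+1$ indices such that $\varphi_i$ and $\varphi_0$ have the same value and gradient at $x$ whenever $i\notin J(x)$.*

*(iii) The point $z_i:=\frac{a(1+\kappa)}{1+a}u_i$ satisfies $\varphi_i(z_i)-\langle u_i,z_i\rangle+\frac12+\frac1{2a}\|z_i\|^2\le-\mu$.*

*Proof.* Statement (i) is immediate from the definitions.

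(ii) By Carathéodory's theorem, $v=\nabla\varphi_0(x)$ is a convex combination of at most $n+1$ of the points $0,u_1,\dots,u_N$. Let $J(x)$ consist of the indices used. If $i\notin J(x)$, then $\langle u_i,v\rangle\le\sigma$ because $\sigma\ge0$. The nonnegative penalty in $\varphi_i$ then vanishes at $v$, so $v$ is also the maximizer defining $\varphi_i(x)$.

(iii) Dropping the positive part and the constraint $v\in V$ gives $\varphi_i(x)\le\frac12\|x-\kappa u_i\|^2+\kappa\sigma$. By (4.1), the expression in (iii) is at most

$$\tfrac12\|z_i-(1+\kappa)u_i\|^2+\frac{\|z_i\|^2}{2a}-\kappa(1-\sigma)=\frac{(1+\kappa)^2}{2(1+a)}-\frac{\kappa(1+\kappa)}{1+a}=-\mu.\qquad\square$$

### 4.2 Oracle complexity of testing and search

**Theorem 2.** *Let $C_0:=12\cdot256^4$. Every randomized algorithm needs a budget of at least*

$$\left\lfloor\frac{\min\{I,M(n,s)\}}{203\,\nu^{3/2}}\right\rfloor\tag{4.2}$$

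*oracle calls for each of the following tasks:*

*(i) testing, provided that $\Delta\ge32\nu\epsilon$;*

*(ii) search, provided that $\min\{\eta,\Delta\}\ge C_0\nu^4\epsilon$.*

*Both bounds hold already for $f_n=0$ and finite $\mathcal Y$. In (ii) one may also require $F$ to have bounded level sets.*

*Proof.* If $s<1/(8\nu)$, Lemma 1 gives $M(n,s)\le90n\sqrt\nu$, so (4.2) is zero. It is also zero if $I=1$. In the remaining case we use Section 4.1 with $N=\min\{I-1,M(n,\sigma)\}$. By Lemma 1 and $n+1\le3n/2$,

$$X:=\frac N{3(n+1)}\ge\frac{\min\{I,M(n,s)\}}{203\,\nu^{3/2}}.$$

For $\tau\in[0,1/2]$, let $x^0=0$, $f_n=0$, $\mathcal Y=\{0,\dots,N\}$ and

$$\psi(x,0)=(1-\tau)\varphi_0(x),\qquad\psi(x,j)=(1-\tau)\big(\langle u_j,x\rangle-\tfrac12\big)\quad(j\ge1).$$

These data are common to all instances. Instance $i\in\{0,\dots,N\}$ has $f_s=(1-\tau)\varphi_i+\frac\tau2\|\cdot\|^2$, so $L=1$. By Lemma 5(i), $g=\psi(\cdot,0)$ and the objective is

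$$F_i=(1-\tau)(\varphi_i-\varphi_0)+\frac\tau2\|\cdot\|^2,\qquad F_i(0)=0,\qquad F_i\ge\frac\tau2\|\cdot\|^2-\kappa.$$

Fix the random bits of an algorithm and run it on instance 0. By Lemma 5(ii), its run on instance $i$ is identical unless $i\in J(x)$ for one of the queried points $x$.

(i) Take $\tau=0$ and scale so that $\epsilon=\theta/2+t/(16\nu)$. Then $\eta=\epsilon/\theta\ge1/2$ and $\Delta\ge2t\ge\kappa$. Moreover, $\epsilon<\mu$ by (4.1).

On instance 0 the origin is a global minimizer. On instance $i\ge1$ we have $i\in\mathcal A(0,\eta)$, and Lemma 5(iii) shows that the origin violates (1.2). For uniformly random $i\ge1$, an algorithm with budget $Q$ accepts with probability at least $2/3-Q(n+1)/N$. This must be at most $1/3$, so $Q\ge X$.

(ii) Take $\tau=1/(256\nu)$ and scale so that $\epsilon=\tau^4/4$. Then $\eta,\Delta\ge3$ and $t\le2$. Hence $\kappa\le33/16<\Delta$, and $q:=\|z_i\|\le49/16$.

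We claim that no point $\bar x$ with $i\notin J(\bar x)$ satisfies (1.2) on instance $i\ge1$. Suppose that one does. At this point $F_i(\bar x)\ge0$ and $\nabla f_s(\bar x)-\nabla_x\psi(\bar x,0)=\tau\bar x$. Apply (1.2) with $y=0$ and $x=\bar x-\tau\bar x/2$. The descent lemma and $a>1$ give $\tau^2\|\bar x\|^2/4\le\epsilon$, that is, $\|\bar x\|\le\tau$. By Lemma 5(i),

$$g(\bar x)-\psi(\bar x,i)\le\tfrac12\|\bar x-u_i\|^2\le1\le\eta.$$

We may thus apply (1.2) with $y=i$ and $x=z_i$. Lemma 5(iii) yields

$$\begin{aligned}0&\le(1-\tau)\Big(-\mu-\frac{q^2}{2a}\Big)+\frac{\tau q^2}2+\frac{(q+\tau)^2}{2a}+\epsilon\\&\le-(1-\tau)\mu+\tau\big(q^2+q+\tfrac12\big)+\epsilon\ \le\ -16\tau+13\tau+\epsilon\ <\ 0,\end{aligned}$$

where we used $\mu\ge1/(8\nu)=32\tau$. This contradiction proves the claim.

Consequently, for fixed random bits the algorithm can succeed on instance $i$ only if $i\in J(x)$, where $x$ is a query or the output of its run on instance 0. Averaging over $i$ gives $(Q+1)(n+1)/N\ge2/3$. Thus $Q\ge\max\{0,2X-1\}\ge\lfloor X\rfloor$. □

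**Corollary 1.** *Fix $\alpha L>1$ and let $I=\infty$. Suppose that $\min\{\eta,\Delta\}\ge C_0\nu^4\epsilon$ and $\Delta/\epsilon\le n^{O(1)}$. Then the deterministic and randomized oracle complexities of search are both within a factor $n^{O(1)}$ of*

$$M\Big(n,\frac{\alpha L-1}{\alpha L+1}\Big).$$

*For $\alpha=3/L$, this is the kissing number of $\mathbb{R}^n$.*

*Proof.* We have $0\le\frac{a-1}{a+1}-s\le\frac\theta2\le\frac1{8\nu}$. Apply Lemma 1 and Theorems 1 and 2. □

**Remark 2.** *For finite $\mathcal Y$, the inexact enhanced DCA of [15] runs a separate inner solver for each index in $\mathcal A(x,\eta)$. Under the conditions of Theorem 2(ii), and as long as $I\le M(n,s)$, this linear dependence on $I$ cannot be avoided, apart from a factor polynomial in $\nu$.*

## 5 The threshold for DC problem with supremum over a ball

The instances of Section 4 have exponentially many indices, and Theorem 2(ii) requires $\epsilon$ to be much smaller than $\eta$. In this section we locate the threshold for arbitrary fixed parameters, using the simplest ellipsoid.

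### 5.1 Below the threshold

Consider EPDCA$_2$ of [15] with $c=0$ and no extrapolation. For some $\tilde\eta\in[\eta,\infty]$, it obtains $x^{k+1}$ by minimizing

$$f_n(x)+f_s(x^k)-\psi(x^k,y)+\langle\nabla f_s(x^k)-\nabla_x\psi(x^k,y),x-x^k\rangle+\frac L2\|x-x^k\|^2\tag{5.1}$$

over $x\in\mathbb{R}^n$ and $y\in\mathcal A(x^k,\tilde\eta)$. The next proposition holds for every $\mathcal Y$. It combines the descent estimate [15, (5.6)] with convexity along a segment.

**Proposition 1.** *Suppose that $\alpha L<1+\epsilon/\eta$. Put $\bar a:=\max\{1,\alpha L\}$ and $\epsilon':=(\eta+\epsilon)/\bar a-\eta>0$. If $F(x^k)-F(x^{k+1})\le\epsilon'$, then $x^k$ satisfies (1.2). This happens within $\Delta/\epsilon'+1$ iterations.*

*Proof.* For $y\in\mathcal A(x^k,\eta)$ let

$$E(d):=f(x^k+d)-\psi(x^k,y)-\langle\nabla_x\psi(x^k,y),d\rangle-F(x^k).$$

Then $E$ is convex and $E(0)\le\eta$. Since (5.1) majorizes $F$ and $f_s$ is convex, $F(x^{k+1})-F(x^k)\le E(d)+\|d\|^2/2$ for all $d$. If $x^k$ violates (1.2), then $E(d)+\|d\|^2/(2\bar a)<-\epsilon$ for some $y$ and $d$. Evaluating at $d/\bar a$ gives

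$$F(x^{k+1})-F(x^k)\le\Big(1-\frac1{\bar a}\Big)\eta+\frac1{\bar a}\Big(E(d)+\frac{\|d\|^2}{2\bar a}\Big)<-\epsilon'.$$

The iteration bound follows from $F(x^0)-F^*\le\Delta$. □

### 5.2 Above the threshold

For $\rho>0$ and a compact convex set $P=-P$, consider

$$f_s(x)=\tfrac12\mathrm{dist}(x,P)^2,\quad f_n=0,\quad\mathcal Y=\mathbb B(\rho),\quad\psi(x,y)=\langle x,y\rangle,\quad x^0=0.\tag{5.2}$$

Here $L=1$, $g(x)=\rho\|x\|$, and $F(x^0)-F^*\le\rho^2/2+\rho\max_{p\in P}\|p\|$.

With $\tilde\eta=\infty$, the step (5.1) is $x^{k+1}=p+\rho p/\|p\|$, where $p=\Pi_P(x^k)$. If $p=0$, any unit vector replaces $p/\|p\|$. When $P$ is given as a linear image of a polytope defined by rational inequalities, computing $p$ is a convex quadratic program, which is exactly solvable in polynomial time [13].

For the rest of this section fix $a>1+\epsilon/\eta$, and choose $\omega>0$ with

$$\frac\epsilon{a-1}<\frac{\omega^2}2<\eta.\tag{5.3}$$

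**Lemma 6.** *There is $\rho_0$, depending only on $a,\eta,\epsilon,\omega$, with the following property. If $\rho\ge\rho_0$ and $P$ contains a point of norm $a\omega$, then every $\bar x$ satisfying (1.2) for (5.2) has $\|\Pi_P(\bar x)\|>\rho^{-2}$.*

*Proof.* All implied constants depend only on $a,\eta,\epsilon,\omega$. Suppose that $\bar x$ satisfies (1.2) and $\|\Pi_P(\bar x)\|\le\rho^{-2}$. Write $\bar x=(\rho+\xi)u$ with $\|u\|=1$ and $\xi\ge-\rho$. Then

$$F(\bar x)+\frac{\rho^2}2\ge\frac{\xi^2}2-\frac{\rho+\xi}{\rho^2}.$$

Let $c\in P$, and let $y\in\mathcal A(\bar x,\eta)$ have norm $\rho$. Insert $f_s(x)\le\|x-c\|^2/2$ into (1.2) and minimize over $x$. This gives

$$\frac{\xi^2}2-\frac{\rho+\xi}{\rho^2}-\epsilon\le\frac{\|c+y-\bar x\|^2}{2(1+a)}-\langle c,y\rangle.\tag{5.4}$$

For $c=0$ and $y=\rho u$, the right side is at most $\xi^2/4$. Hence $\xi=O(1)$.

By symmetry of $P$, we can choose $c\in P$ with $\|c\|=a\omega$ and $\lambda:=\langle c,u\rangle\ge0$. Write $c=\lambda u+aw$ with $w\perp u$, so that $\|w\|^2=\omega^2-\lambda^2/a^2$. Put

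$$y:=(\rho-\zeta)u+w,\qquad\zeta:=\rho-\sqrt{\rho^2-\|w\|^2}=\frac{\|w\|^2}{2\rho}+O(\rho^{-3}).$$

Then $\|y\|=\rho$ and $g(\bar x)-\psi(\bar x,y)=(\rho+\xi)\zeta\le\omega^2/2+O(1/\rho)$. By (5.3), $y\in\mathcal A(\bar x,\eta)$ for large $\rho$. Since $0\le\lambda\le a\omega$, the right side of (5.4) now equals

$$-\frac{a-1}2\|w\|^2+\frac{(\lambda-\zeta-\xi)^2}{2(1+a)}-\lambda(\rho-\zeta)\le-\frac{a-1}2\omega^2+\frac{\xi^2}2-\lambda\big(\rho-O(1)\big)+O(1/\rho).$$

For large $\rho$, (5.4) therefore gives $(a-1)\omega^2/2\le\epsilon+O(1/\rho)$, which contradicts (5.3). □

We also need the inapproximability of norm maximization over polytopes, due to Brieden [4]. For completeness we derive the form we use, by the kind of encoding found in [3].

A *label cover* instance consists of a bipartite graph with edge set $\mathcal E$, a finite alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. By [1, 19], for every $\chi>0$ there is an alphabet for which it is NP-hard to distinguish two cases: some labeling satisfies all edges (YES), or none satisfies more than a fraction $\chi$ of them (NO).

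**Theorem 3.** *Let $L=1$ and fix $\alpha,\eta,\epsilon>0$ with $\alpha>1+\epsilon/\eta$. There are constants $\rho,\Delta,\beta>0$, independent of $n$, such that the following hold for the problems (5.2) with $F(x^0)-F^*\le\Delta$.*

*(i) Computing a rational point that satisfies (1.2) is NP-hard when $P$ is given as a rational linear image of a polytope defined by rational inequalities.*

*(ii) If $f_s$ is accessible only through its oracle, every randomized algorithm for search needs a budget of at least $e^{\beta n}/3-1$.*

*Proof.* Fix an integer $\rho\ge\rho_0$ with $a\omega\rho^2>1$, and let $\Delta=\epsilon+\rho^2/2+4a\omega\rho$.

(i) Take a label cover instance with $\chi=(4a\omega\rho^2)^{-2}$. Let $Z$ be the polytope of nonnegative arrays $(z_{v,j})$, indexed by vertices and labels, that satisfy two conditions. First, the sums $\sum_jz_{v,j}$ have a common value $\lambda\le1$. Second,

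$$z_{v,j}=\sum_{i:\,\pi_e(i)=j}z_{u,i}\qquad\text{for all }e=(u,v)\in\mathcal E,\ j\in\Sigma.$$

Define $Hz\in\mathbb{R}^{\mathcal E\times\Sigma}$ by $(Hz)_{e,j}=z_{v,j}$ for $e=(u,v)$. Always $0\in Z$ and $\|Hz\|^2\le|\mathcal E|$. In the YES case a satisfying labeling gives equality.

If $\lambda>0$, label each vertex $v$ independently according to $z_{v,\cdot}/\lambda$. The expected number of satisfied edges is $\|Hz\|^2/\lambda^2$. Hence $\|Hz\|^2\le\chi|\mathcal E|$ in the NO case.

Choose a rational $q$ with $a\omega\le q\sqrt{|\mathcal E|}\le2a\omega$, and let $P=qH(Z-Z)$. Then $P=-P\subseteq\mathbb B(4a\omega)$. In the NO case, $P\subseteq\mathbb B(\rho^{-2})$. In the YES case, $P$ contains a point of norm $a\omega$. Let $\bar x$ satisfy (1.2). By Lemma 6, we are in the YES case exactly when $\|\Pi_P(\bar x)\|>\rho^{-2}$, and this can be checked in polynomial time.

(ii) Let $P_0=\mathbb B(\rho^{-2})$ and $P_e=\mathrm{conv}(P_0\cup\{\pm a\omega e\})$, where $e$ is a uniformly random unit vector. Put $\gamma=1/(a\omega\rho^2)<1$. If $|\langle e,x\rangle|\le\gamma\|x\|$, the optimality condition for projections shows that $\Pi_{P_e}(x)=\Pi_{P_0}(x)$. The two oracles then agree at $x$, and by Lemma 6 the point $x$ violates (1.2) for $P_e$.

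For fixed $x$, this condition fails with probability at most $2\exp(-n\gamma^2/2)$; see [2, Lemma 2.2]. Apply this to the $Q$ queries and the output of a run on $P_0$. The success probability on $P_e$ is at most $2(Q+1)\exp(-n\gamma^2/2)$, which gives the claim with $\beta=\gamma^2/2$. □

**Remark 3.** *When $\alpha L=1+\epsilon/\eta$ we have $s=0$ and $M(n,s)=2n$. By Theorem 1, the oracle complexity is still polynomial at the threshold itself.*

## 6 Concluding remarks

We have shown that the restriction on $\alpha$ in the proximal DC algorithms of [15] is inherent in the problem. For fixed parameters, a dimension-free number of proximal steps suffices when $\alpha L<1+\epsilon/\eta$. When $\alpha L>1+\epsilon/\eta$, the problem is intractable even for a supremum over a ball. Under the conditions of Theorem 2, the oracle complexity is $\min\{I,M(n,s)\}$ up to polynomial factors.

Three questions remain. First, our upper and lower bounds differ by a polynomial in $\nu$ and $\Delta/\epsilon$, and we do not know whether the code size and $\Delta/\epsilon$ must multiply. Second, when $\eta/\epsilon$ is constant, we have identified the complexity of testing, but for search above the threshold we know only that it is exponential and obeys the same upper bound. Third, we have not determined the running time, as opposed to the number of oracle calls, exactly at the threshold.

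## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

[3] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 69:429–441, 1995.

[4] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28:201–209, 2002.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[6] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*. Springer, third edition, 1999.

[7] Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

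[8] S. Gratton and Ph. L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[9] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT*, pages 108–117, 1995.

[10] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 14(1):1–17, 1978.

[11] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.*, 154:407–425, 2015.

[12] G. Kornowski, S. Padmanabhan, and O. Shamir. On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323, 2024.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

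[14] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

[15] Z. Lu, Z. Zhou, and Z. Sun. Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization. *Math. Program.*, 176:369–401, 2019. Equation numbers refer to the manuscript of July 12, 2018.

[16] Y.-S. Niu. RA-DCA: A randomized active-set DCA for directional stationarity in max-structured DC programs. arXiv:2605.23550, 2026.

[17] J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 42(1):95–118, 2017.

[18] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2:139–144, 1955.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[20] A. Themelis, L. Stella, and P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. *SIAM J. Optim.*, 28(3):2274–2303, 2018.
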